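# The Exact Complexity of Ordering Values for Monotonicity in Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether a probabilistic network is monotone in distribution depends on how the values of its variables are ordered. GLOBAL E-MONOTONICITY asks whether suitable orderings exist. Kwisthout (2007) gave a co-$\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$ lower bound for succinct networks, in which circuits specify the probabilities and variables may have exponentially many values, and left the case of explicit tables open. We determine the complexity in both cases. For succinct networks the problem is NEXP-complete, even with two nodes, a three-valued evidence variable and strictly positive probabilities. For explicit networks it is $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$-complete, and for explicit polytrees it is $\Sigma_2^p$-complete. If the classification variable has a bounded number of values and every evidence configuration has positive probability, the problem is co-$\mathrm{NP}^{\mathrm{PP}}$-complete in either representation. When configurations of probability zero are disregarded in the definition of monotonicity, neither of these two restrictions lowers the complexity on its own.

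## 1 Introduction

A probabilistic network [1] describes a joint distribution by an acyclic digraph with a conditional probability table at each node. When the network is used for classification, some variables are observed as evidence, and the posterior distribution of a classification variable, the *classifier*, is reported. The network is monotone in distribution if raising the evidence always shifts this posterior in the same direction. Users often expect such behaviour, so testing for it is part of validating a network.

For given orderings of the values, Van der Gaag, Bodlaender and Feelders [2] showed that this test is co-$\mathrm{NP}^{\mathrm{PP}}$-complete, and co-NP-complete on polytrees. A verification algorithm was later developed in [3]. Many variables, however, have no natural ordering: their values may be diagnoses or types of anomaly. Kwisthout, Bodlaender and Tel [4] studied how to choose orderings that make individual arcs monotone. Kwisthout [5] posed the corresponding question for the whole network, under the name GLOBAL E-MONOTONICITY. His main theorem states that it is co-$\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$-hard when tables may be represented succinctly. He obtained no upper bound for that case and left the complexity for explicit tables open. We know of no later improvement.

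We raise the lower bound for succinct networks to NEXP and prove a matching upper bound. As co-$\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}\subseteq\mathrm{PSPACE}\subseteq\mathrm{NEXP}$, this implies the theorem of [5]. It also shows unconditionally that the problem is outside NP. The hard networks consist of a single arc from a three-valued evidence variable to the classifier; with two evidence values the answer would always be 'yes'. For explicit networks we prove completeness for $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$, the complement of the class suggested in [5]. Finally, we identify two separate causes of the additional complexity: classifiers with many values, and evidence of probability zero. Each suffices for the full lower bounds. When both are absent, the problem has the same complexity as testing given orderings.

Section 2 fixes definitions, and Section 3 states the problem and collects tools. Succinct networks are treated in Section 4, explicit networks in Section 5, and classifiers with few values in Section 6. Section 7 summarizes the classification.

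## 2 Preliminaries

### 2.1 Monotonicity and interpretations

Let $\mathbf B$ be a network with rational probabilities and joint distribution $\Pr$. We write $\Omega(V)$ for the set of values of a variable $V$. The network is a *polytree* if its underlying undirected graph has no cycle. We fix a classifier $C$ and a set $E$ of evidence variables not containing $C$. A configuration $e$ of $E$ is *possible* if $\Pr(e)>0$. If all configurations of $E$ are possible, the network has *full evidence support*.

**Definition 1 (interpretation [5]).** An *interpretation* assigns to every variable $V$ a total ordering of $\Omega(V)$.

An interpretation induces a coordinatewise partial order $\preceq$ on the configurations of $E$. A *prefix* is an initial segment of the ordering of $\Omega(C)$. For $A\subseteq\Omega(C)$ we abbreviate $\Pr(C\in A\mid e)$ to $\Pr(A\mid e)$.

**Definition 2 (monotonicity in distribution [2]).** An interpretation is *monotone* if

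$$\Pr(A\mid e)\le \Pr(A\mid e')\quad\text{for all prefixes }A\text{ and all possible }e\preceq e', \tag{1}$$

or if the same holds with $\ge$ throughout.

This is strong global monotonicity in the terminology of [5]. We disregard impossible configurations because their posteriors are undefined. Our lower bounds use this convention only in Section 6.2.

Reversing the orderings of all evidence variables exchanges the two alternatives in Definition 2. So does reversing the ordering of $C$, which replaces prefixes by their complements. Hence a monotone interpretation exists if and only if some interpretation satisfies (1). Moreover, (1) is preserved when all orderings are reversed together.

As an example, let a single evidence variable have values $0,1,2$, with posteriors $(0.2,0.5,0.3)$, $(0.3,0.3,0.4)$ and $(0.6,0.2,0.2)$ on $(c_1,c_2,c_3)$. Under $c_1<c_2<c_3$ the first two cumulative distributions cross, so no ordering of the evidence helps. Under $c_1<c_3<c_2$ and $0<1<2$, condition (1) holds.

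For a vector $d\in\mathbb Q^{\Omega(C)}$ we write $d(A)=\sum_{c\in A}d(c)$. We call $d$ *balanced* if $d(\Omega(C))=0$.

### 2.2 Computational complexity

We refer to [6, 7] for the standard classes. NEXP is nondeterministic time $2^{n^{O(1)}}$. All reductions are polynomial-time many-one reductions, and they start from the following problems.

SUCCINCT 3SAT
**Instance:** An integer $N$ in binary and a circuit describing a 3CNF formula with $N$ variables and $N$ clauses. Given the number of a clause, the circuit outputs its three literals.
**Question:** Is the formula satisfiable?

EA-MAJSAT
**Instance:** A Boolean formula $\phi(X,Y,Z)$ on three disjoint sets of variables.
**Question:** Is there an $x$ such that, for every $y$, at least half of the assignments $z$ satisfy $\phi(x,y,z)$?

EA-DNF
**Instance:** A formula $\phi(X,Y)$ in disjunctive normal form.
**Question:** Is there an $x$ such that $\phi(x,y)$ holds for every $y$?

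These problems are complete for NEXP [7, 8], $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$ [9, 10] and $\Sigma_2^p$ [11], respectively. In the first, equal numbers of variables and clauses are obtained by adding unused variables or repeating clauses. When $X$ is empty, the second is the co-$\mathrm{NP}^{\mathrm{PP}}$-complete problem A-MAJSAT [9, 10], and the third is the co-NP-complete tautology problem.

### 2.3 Explicit and succinct networks

An *explicit* network lists all values and table entries. In a *succinct* network, the values of $V$ are numbered and $|\Omega(V)|$ is given in binary. The table of $V$ is given by a denominator $q_V$ in binary and a Boolean circuit. From a value of $V$ and a configuration of its parents, the circuit computes the numerator of the entry. As in [5], a variable can thus have exponentially many values. The input is assumed to describe valid distributions. An explicit network can be put in succinct form in polynomial time.

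## 3 The problem and basic tools

We study the following problem, for succinct networks, explicit networks and explicit polytrees.

GLOBAL E-MONOTONICITY
**Instance:** A network $\mathbf B$, a classifier $C$ and a set $E$ of evidence variables.
**Question:** Is there a monotone interpretation?

The upper bounds in Sections 5 and 6 rely on a standard observation.

**Lemma 3.** *Given a succinct network, configurations $e,e'$ and an explicitly listed set $A\subseteq\Omega(C)$, it is in PP to decide whether both configurations are possible and $\Pr(A\mid e)>\Pr(A\mid e')$. For explicit polytrees this is in P.*

*Proof.* The condition is equivalent to
$$\Pr(A,e)\Pr(e')>\Pr(A,e')\Pr(e),$$
since both sides vanish if either configuration is impossible. After multiplication by $\prod_V q_V$, each of these four probabilities is a sum, over joint configurations, of nonnegative integers computable in polynomial time. It is therefore a #P function. Products of #P functions are in #P, and comparing two #P functions is in PP [12]. In an explicit polytree the four probabilities can be computed in polynomial time [1]. □

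We will handle EA-MAJSAT and EA-DNF together. For EA-MAJSAT, let $p(x,y)$ be the fraction of assignments $z$ that satisfy $\phi(x,y,z)$, and put $\rho=1$. For EA-DNF, let $p(x,y)$ be the number of terms satisfied by $(x,y)$, and let $\rho\ge1$ be the total number of terms. In both cases $0\le p\le\rho$, and the question is whether

$$\exists x\in\{0,1\}^k\ \ \forall y:\quad p(x,y)\ge\tfrac12, \qquad\text{where } k=|X|. \tag{2}$$

For EA-MAJSAT we use the network $\mathbf B_\phi$ of Park and Darwiche [13], as does [5]. It has a uniform binary root for each variable of $\phi$ and a deterministic node with at most two parents for each connective. Its output node $V_\phi$, which we may assume is not a root, satisfies $\Pr(V_\phi=1\mid x,y)=p(x,y)$.

## 4 Succinct networks

The reduction has two stages. We first turn a formula into exponentially many weighted items that must be divided into groups of equal weight. We then make these items values of the classifier, in such a way that a monotone ordering must list them group by group.

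### 4.1 From formulas to groups of equal weight

The first stage combines familiar devices: vectors encoded as digits [6], a bin for unused items (see, for example, [14]), and sums of squares to force equality, as in Behrend's construction [15]. We give the details because every weight must be computable from the number of its item, and the total weight must be known exactly.

**Lemma 4.** *From an instance of SUCCINCT 3SAT one can compute in polynomial time a number of items and positive integers $K,W$, all in binary, and a circuit assigning a positive integer weight to each item, with the following properties. The total weight is $KW$. The formula is satisfiable if and only if the items can be partitioned into $K$ groups of weight $W$.*

*Proof.* Number the literals $1,\dots,2N$. Introduce *tasks* $g=1,\dots,2N$, one for each variable and one for each clause. A variable task has demand $\kappa_g=N$ and two *options* $(g,\ell)$, one for each literal $\ell$ of the variable. A clause task has demand $\kappa_g=1$ and three options $(g,\ell)$, one for each literal occurrence in the clause. For each literal there are also $N$ *tokens*. The total number of options and tokens is $\mu=5N+2N^2$.

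Put $K=2N+1$. Table 1 lists the items and assigns a vector in $\mathbb Z^7$ to each.

| Item | Vector |
|---|---|
| head of task $g$ | $(1,0,0,g,0,0,0)$ |
| option $(g,\ell)$ | $(0,0,1,-g,-\kappa_g,-\kappa_g\ell,-\kappa_g\ell^2)$ |
| token of literal $\ell$ | $(0,0,0,0,1,\ell,\ell^2)$ |
| one mirror for each option or token, with $\mathbf u$ the vector of that option or token | $(0,1,0,0,0,0,0)-\mathbf u$ |
| one extra head | $(1,-\mu,K,-NK,0,0,0)$ |

*Table 1: The items and their vectors*

Let $\beta=(1,0,1,0,0,0,0)$. Since $\sum_g g=NK$, the vectors of all items add up to $K\beta$.

There are $K+2\mu\le17N^2$ items, and all entries have absolute value at most $7N^3$. Put $R=121N^5$ and
$$\mathrm{val}(\mathbf u)=\sum_{i=1}^7u_iR^{7-i}.$$
If a nonzero integer vector has all entries smaller than $R$ in absolute value, then its value has the sign of its first nonzero entry. Give each item the value of its vector as weight, and put $W=\mathrm{val}(\beta)$. Every item vector has first nonzero entry $1$, so all weights are positive. Their total is $KW$. For any set of items, the difference between its vector sum and $\beta$ has entries of absolute value at most $119N^5+1<R$. Thus the set has weight $W$ exactly when its vector sum is $\beta$.

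Suppose that a partition into groups of weight $W$ exists. By coordinate 1, each group has exactly one head. Consider the group with the head of task $g$. By coordinate 2 it has no mirrors. By coordinates 3 and 4 it has exactly one option, of the form $(g,\ell)$. By coordinate 5 it has $\kappa_g$ tokens, say of literals $\ell_1,\dots,\ell_{\kappa_g}$. Coordinates 6 and 7 give
$$\sum_i(\ell_i-\ell)^2=\kappa_g\ell^2-2\kappa_g\ell^2+\kappa_g\ell^2=0,$$
so all these tokens belong to $\ell$. The group of a variable therefore takes all tokens of one of its two literals. Declare that literal false. The group of a clause contains a token of one of its literals, and this literal cannot have been declared false. Hence the formula is satisfied.

Conversely, take a satisfying assignment. For each variable, group its head with the option and all $N$ tokens of its false literal. For each clause, group its head with an option and one token of a true literal in it. There are enough tokens, since there are only $N$ clauses. Each of these $2N$ groups has vector sum $\beta$. The remaining items have sum $K\beta-2N\beta=\beta$ and form the last group.

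Finally, number the items in consecutive blocks according to their types. A weight has $O(1+\log N)$ bits and is computed from the item number by integer arithmetic and at most one evaluation of the input circuit. A circuit for the weights can therefore be built in polynomial time. □

### 4.2 From groups to a network with two nodes

Add $K$ *separators*, each of weight $-W$. Let $J$ be the set of items and separators, let $L=|J|$, and let $w$ denote weight, so that $w(J)=0$. We will force the running weight of an ordering of $J$ to stay between $0$ and $W$. This is the usual link between partition problems and the stock size problem [16, 17]. An additional difficulty here is that the ordering of the evidence values is also free.

Let $\Omega(C)=J\cup\{a,b\}$ with two new values $a,b$, and put $D=L+2$. Table 2 defines two balanced vectors. They are chosen so that $d_1+d_2$ is negative everywhere except at $a$, which will determine the ordering of the evidence.

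| | $a$ | $j\in J$ | $b$ |
|---|---|---|---|
| $d_1$ | $1$ | $Dw(j)$ | $-1$ |
| $d_2$ | $DW+L$ | $-Dw(j)-1$ | $-DW$ |

*Table 2: The difference vectors*

The network has one arc, from a uniformly distributed evidence variable $S$ with values $0,1,2$ to $C$. With $\varepsilon=1/(4D^2KW)$, set
$$\Pr(c\mid S=0)=\frac1D-\varepsilon d_1(c),\qquad \Pr(c\mid S=1)=\frac1D,\qquad \Pr(c\mid S=2)=\frac1D+\varepsilon d_2(c).$$
All entries of Table 2 have absolute value at most $2DKW$, so these are distributions with entries at least $1/(2D)$. For $J'\subseteq J$ and $A=\{a\}\cup J'$ we have

$$d_1(A)=1+Dw(J'),\qquad d_2(A)=D\bigl(W-w(J')\bigr)+L-|J'|. \tag{3}$$

Weights are integers and $D>\max(1,L)$. Hence both quantities in (3) are nonnegative if and only if $0\le w(J')\le W$.

**Theorem 5.** *GLOBAL E-MONOTONICITY is NEXP-complete for succinct networks. It remains so for networks with two nodes and strictly positive probabilities in which the evidence variable has three values.*

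*Proof.* For membership, note that an input of length $n$ has at most $2^{n^{O(1)}}$ joint configurations. In nondeterministic exponential time we can write out the joint distribution, guess all orderings and check (1) exactly.

For hardness, use the network above. By Lemma 4 its succinct description, with denominator $4D^2KW$ for $C$, can be computed in polynomial time.

Suppose the formula is satisfiable, and take a partition as in Lemma 4. Order $\Omega(C)$ by starting with $a$, listing the groups with one separator after each, and ending with $b$. Every nonempty proper prefix has the form $\{a\}\cup J'$ with $0\le w(J')\le W$. So $d_1$ and $d_2$ are nonnegative on all prefixes, and (1) holds with $0<1<2$.

Conversely, suppose some interpretation satisfies (1). After reversing both orderings if necessary, $0$ precedes $2$ in $\Omega(S)$. The first value $c$ of $C$ then satisfies $d_1(c)+d_2(c)\ge0$, so $c=a$. Since
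$$\Pr(a\mid S=0)<\Pr(a\mid S=1)<\Pr(a\mid S=2),$$
the ordering of $S$ must be $0<1<2$. Thus $d_1$ and $d_2$ are nonnegative on all prefixes. Both are negative at $b$, so this remains true when $b$ is moved to the last position.

By (3), the running weight of the resulting ordering of $J$ stays in $[0,W]$. Each separator must therefore take it from exactly $W$ to $0$. The items before the first separator have weight $W$, and so do the items between any two consecutive separators. These $K$ groups contain all items, because item weights are positive and total $KW$. By Lemma 4 the formula is satisfiable. □

The theorem also holds if the circuits may output arbitrary fractions, as the membership proof does not need common denominators.

Three evidence values are necessary. For a single binary evidence variable $S$ with both values possible, list first the values $c$ with $\Pr(c\mid S=1)\ge\Pr(c\mid S=0)$, and then the others. The difference of the cumulative distributions first rises from zero and then falls to zero, so (1) holds. If only one value is possible, (1) is trivial.

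**Corollary 6.** *For networks with two nodes and a three-valued evidence variable, GLOBAL E-MONOTONICITY is not in NP when the representation is succinct, and is NP-complete when it is explicit.*

*Proof.* The first claim follows from Theorem 5, since $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem. For the second, orderings can be guessed and checked in polynomial time. Applied to an ordinary 3CNF formula, the reduction yields a table with $O(N^2)$ entries, which can be written out. □

## 5 Explicit networks

With explicit tables an interpretation has polynomial length, but it must satisfy exponentially many conditions. We will let the ordering of $C$ encode the existential assignment in (2), while the evidence ranges over all pairs $(x,y)$.

We first show how to obtain prescribed posteriors with small tables. The construction adapts the clause-selecting chain that Park and Darwiche [13] used for polytrees. A *term* in bits $z_1,\dots,z_r$ is a possibly empty product of factors $z_i$ and $1-z_i$.

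**Lemma 7.** *Let $V_1,\dots,V_r$ be binary variables of an explicit network, and let $f(z)=\sum_{j=1}^h\tau_j(z)f_j$ be given by a list of terms $\tau_j$ and balanced vectors $f_j\in\mathbb Q^{\Omega}$. In polynomial time one can add a path of new nodes $H_0\to\dots\to H_r\to C$ and arcs $V_i\to H_i$, with explicit tables and $\Omega(C)=\Omega$, such that for some $\varepsilon>0$ the following holds. Given any possible configuration of the original network in which $(V_1,\dots,V_r)=z$, the probability of $C=c$ is $1/|\Omega|+\varepsilon f(z)(c)$.*

*Proof.* Let $H_0$ be uniform on $\{1,\dots,h\}$. For $i\ge1$, the node $H_i$ has values $0,\dots,h$. It takes the value $0$ if $H_{i-1}=j\neq0$ and the value of $V_i$ makes a factor of $\tau_j$ zero. Otherwise it copies $H_{i-1}$. Given $z$, we then have $H_r=j$ with probability $\tau_j(z)/h$ for each $j\ge1$.

Put $f_0=0$ and $\eta=1/\bigl(|\Omega|(1+\max_{j,c}|f_j(c)|)\bigr)$. Setting $\Pr(c\mid H_r=j)=1/|\Omega|+\eta f_j(c)$ gives valid distributions and proves the claim with $\varepsilon=\eta/h$. □

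Now consider an instance of (2). The evidence variables are $X$, $Y$ and two further variables $S,T$, all of them uniform binary roots. Let
$$\Omega(C)=\{a,b,m,m',v_1,\dots,v_k\}.$$
For $c\ne b$, let $[c]$ be the balanced vector with entry $1$ at $c$, entry $-1$ at $b$, and zeros elsewhere. Write $|x|$ for the number of ones in $x$, put $M=k+\rho+1$, and define

$$
\begin{aligned}
d_*&=[m]-[m'],\\
d_{x,y}&=\Bigl(|x|+p(x,y)+\tfrac12\Bigr)[a]+\sum_{i=1}^k(1-2x_i)[v_i]-d_*,\\
f(s,t,x,y)&=M\,(t+|x|+|y|)\,[a]+s\,\bigl(t\,d_*+(1-t)\,d_{x,y}\bigr).
\end{aligned}
$$

We build a network in which

$$\Pr(c\mid s,t,x,y)=\frac1{k+4}+\varepsilon f(s,t,x,y)(c). \tag{4}$$

For EA-DNF, $p$ is a sum of terms. Lemma 7 then applies directly to the evidence variables and produces a polytree. For EA-MAJSAT, start from $\mathbf B_\phi$ together with $S$ and $T$. Apply Lemma 7 to the evidence variables and $V_\phi$, with $p(x,y)$ replaced by the value of $V_\phi$. The expression is affine in this value, whose conditional expectation is $p(x,y)$, so (4) holds again.

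For $A\subseteq\Omega(C)$, let $\xi(A)\in\{0,1\}^k$ indicate which of the $v_i$ belong to $A$. Its Hamming distance to $x$ is $\operatorname{dist}(\xi(A),x)=|x|+\sum_{v_i\in A}(1-2x_i)$. Consequently,

$$d_{x,y}(A)=\operatorname{dist}(\xi(A),x)+p(x,y)+\tfrac12-d_*(A)\qquad\text{if } a\in A,\ b\notin A. \tag{5}$$

The values $v_i$ placed before $m$ will encode an assignment. The distance in (5) makes the conditions for all other assignments hold automatically.

For example, take the EA-DNF instance $\phi=(x_1\wedge y_1)\vee(x_1\wedge\neg y_1)$. On $(a,v_1,m,m',b)$ we obtain
$$d_{0,y}=\bigl(\tfrac12,1,-1,1,-\tfrac32\bigr),\qquad d_{1,y}=\bigl(\tfrac52,-1,-1,1,-\tfrac32\bigr).$$
This ordering encodes the correct choice $x_1=1$, and all prefix sums are nonnegative. An ordering that starts with $a,m$ encodes $x_1=0$ and has $d_{0,y}(\{a,m\})=-\tfrac12$.

**Theorem 8.** *GLOBAL E-MONOTONICITY is $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$-complete for explicit networks and $\Sigma_2^p$-complete for explicit polytrees. Both statements hold even if every node has at most two parents and all evidence variables are uniform binary roots.*

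*Proof.* For membership, guess an interpretation. By Lemma 3, the existence of a prefix and a pair $e\preceq e'$ violating (1) is a question in $\mathrm{NP}^{\mathrm{PP}}$, or in NP for polytrees. Put it to the oracle and accept if the answer is 'no'.

For hardness, we show that the network above has a monotone interpretation exactly when (2) holds. Suppose $x^*$ witnesses (2). Order every evidence variable by $0<1$, and order $\Omega(C)$ as
$$a,\quad \text{the }v_i\text{ with }x_i^*=1,\quad m,\quad m',\quad\text{the other }v_i,\quad b.$$
Let $A$ be a nonempty proper prefix, so that (5) applies. If $A$ does not end in $m$, then $d_*(A)=0$ and $d_{x,y}(A)>0$. If it ends in $m$, then $d_*(A)=1$ and
$$d_{x,y}(A)=\operatorname{dist}(x^*,x)+p(x,y)-\tfrac12.$$
This is nonnegative for $x=x^*$ by (2), and for $x\ne x^*$ because the distance is at least one. In all cases $d_{x,y}(A)\le M$.

The second summand of $f(s,t,x,y)(A)$ thus lies in $[0,M]$ and vanishes for $s=0$. Raising $s$ therefore cannot decrease $f(s,t,x,y)(A)$. Raising any other evidence bit adds $M$ to the first summand and takes at most $M$ from the second. Raising bits one at a time now gives (1).

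Conversely, suppose an interpretation satisfies (1). Reversing all orderings if necessary, assume $0<1$ for $S$. Comparing configurations that differ only in $S$ shows that $d_*$ and all $d_{x,y}$ are nonnegative on every prefix. The condition on $d_*$ forces $m$ to precede $m'$. Let $A$ be the prefix ending in $m$, and put $x=\xi(A)$ and $A'=(A\cup\{a\})\setminus\{b\}$. For every $y$,
$$d_{x,y}(a)>0\qquad\text{and}\qquad d_{x,y}(b)=-\bigl(k-|x|+p(x,y)+\tfrac12\bigr)<0.$$
Using (5) and $d_*(A')=1$, we obtain
$$0\le d_{x,y}(A)\le d_{x,y}(A')=p(x,y)-\tfrac12.$$
Hence $x$ witnesses (2). □

At the end of Section 5 of [5] it is argued that the explicit problem belongs to co-$\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$, with a non-monotone interpretation as the certificate for a 'no'-instance. Such an interpretation does not exclude a different, monotone one. By Theorem 8, the claimed membership holds if and only if $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$ is closed under complement.

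## 6 Classifiers with few values

The preceding reductions encode the existential choice in the ordering of $C$. We now bound the number of values of $C$. The complexity then depends on whether all evidence is possible.

### 6.1 Full evidence support

Let $A,A'\subseteq\Omega(C)$, possibly equal. A *conflict* for $(A,A')$ consists of an evidence variable $V$, values $\alpha,\alpha'\in\Omega(V)$ and configurations $u,u'$ of $E\setminus\{V\}$ such that
$$\Pr(A\mid\alpha,u)>\Pr(A\mid\alpha',u)\qquad\text{and}\qquad\Pr(A'\mid\alpha',u')>\Pr(A'\mid\alpha,u').$$
The next lemma removes the need to guess orderings for the evidence. Its last step, changing one variable at a time, is the argument of [2, Theorem 1].

**Lemma 9.** *In a network with full evidence support, an ordering of $\Omega(C)$ extends to an interpretation satisfying (1) if and only if no pair of its prefixes has a conflict.*

*Proof.* A conflict for two prefixes rules out both $\alpha<\alpha'$ and $\alpha'<\alpha$. Suppose there is none. For each $V\in E$, write $\alpha\sqsubseteq\alpha'$ if $\Pr(A\mid\alpha,u)\le\Pr(A\mid\alpha',u)$ for all prefixes $A$ and all $u$. This relation is reflexive and transitive, and it is total because there are no conflicts. Order $\Omega(V)$ accordingly, breaking ties arbitrarily. If $e\preceq e'$, we can pass from $e$ to $e'$ by raising one variable at a time. All intermediate configurations are possible, and no step decreases the probability of a prefix. □

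**Theorem 10.** *For networks with full evidence support and any fixed bound of at least two on $|\Omega(C)|$, GLOBAL E-MONOTONICITY is co-$\mathrm{NP}^{\mathrm{PP}}$-complete in both representations, and co-NP-complete for explicit polytrees. Membership in co-$\mathrm{NP}^{\mathrm{PP}}$ persists when the bound is relaxed to $O(\log n)$, where $n$ is the input length.*

*Proof.* To recognize a 'no'-instance, guess a list of distinct pairs $(A,A')$, each with a conflict. There are at most $4^{|\Omega(C)|}=n^{O(1)}$ pairs, and a conflict has polynomial length even in a succinct network. Verify the conflicts by Lemma 3. Then check that every ordering of $\Omega(C)$ has some listed pair among its prefixes. This is a co-NP question, which a PP oracle can answer. For bounded $|\Omega(C)|$ it needs no oracle. By Lemma 9, a successful guess exists exactly for 'no'-instances, which proves the upper bounds.

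For hardness, take an instance of (2) with $k=0$. Let $\Omega(C)=\{a,b\}$ and use Lemma 7 as in Section 5, now with
$$f(s,t,y)=\Bigl((\rho+1)(t+|y|)+s\bigl(t+(1-t)(p(y)-\tfrac12)\bigr)\Bigr)[a].$$
If $p(y)\ge\frac12$ for all $y$, the summand containing $s$ lies in $[0,\rho+1]$. As before, the orderings $a<b$ and $0<1$ then satisfy (1). If $p(y)<\frac12$ for some $y$, changing $S$ from $0$ to $1$ at this $y$ raises the probability of $a$ when $t=1$ and lowers it when $t=0$. No interpretation is then monotone. □

The reduction in [5] uses a classifier with three values. By Theorem 10, no reduction with such a classifier and full evidence support can establish co-$\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$-hardness, unless that class equals co-$\mathrm{NP}^{\mathrm{PP}}$. Our proofs do not depend on that reduction.

### 6.2 Impossible evidence

Without full evidence support, the orderings of the evidence can encode the existential choice. We use networks of the following form.

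The classifier has values $0,1$. The evidence consists of a binary variable $S$, some *context variables*, a deterministic copy of each context variable, and further variables $U_i$. For each configuration $q$ of the context variables and each value $s$ of $S$, exactly one evidence configuration $e(q,s)$ is possible. Put $\pi(q,s)=\Pr(C=1\mid e(q,s))$. We require a context $q_*$ such that $e(q_*,0)$ and $e(q_*,1)$ differ only in $S$, and $\pi(q_*,0)<\pi(q_*,1)$.

Call a context $q$ *bad* if $\pi(q,0)>\pi(q,1)$. Orderings of the $U_i$ *block* $q$ if some $U_i$ has a strictly lower value in $e(q,1)$ than in $e(q,0)$.

**Lemma 11.** *A network of this form has a monotone interpretation if and only if the $U_i$ can be ordered so as to block every bad context.*

*Proof.* For a binary classifier, monotonicity means that $\Pr(C=1\mid e)$ is nondecreasing along $\preceq$ or nonincreasing along $\preceq$. In a monotone interpretation we may assume $0<1$ for $S$. The context $q_*$ then excludes the nonincreasing case. An unblocked context $q$ has $e(q,0)\preceq e(q,1)$, so it is not bad.

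Conversely, take orderings that block every bad context. Order $S$ by $0<1$, each context variable arbitrarily, and its copy in the opposite way. Possible configurations with different contexts are then incomparable. The only comparisons between distinct possible configurations are $e(q,0)\preceq e(q,1)$ with $q$ unblocked, and for these $\pi(q,0)\le\pi(q,1)$. □

**Theorem 12.** *When impossible evidence configurations are allowed, GLOBAL E-MONOTONICITY with a binary classifier is*

1. *NEXP-complete for succinct networks;*
2. *$\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$-complete for explicit networks, even if all variables are binary;*
3. *$\Sigma_2^p$-complete for explicit polytrees.*

*Proof.* Membership follows from Theorems 5 and 8.

For part 1 we reduce from SUCCINCT 3SAT. There is one context variable $Q$, and $Q$ and $S$ are uniform roots. The values of $Q$ index the following triples $(\lambda_1,\lambda_2,\lambda_3)$ of literals and blanks:

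- the $N$ clauses;
- $(\ell,\neg\ell,-)$ and $(\ell,-,\neg\ell)$, for every literal $\ell$;
- $q_*=(-,-,-)$.

The variables $U_1,U_2,U_3$ have the $2N$ literals as values. If $\lambda_i$ is a literal, then $U_i=\lambda_i$ when $S=0$ and $U_i=\neg\lambda_i$ when $S=1$. If $\lambda_i$ is blank, $U_i$ takes a fixed value. Set $C=S$ in context $q_*$ and $C=1-S$ otherwise, so that all other contexts are bad. Circuits for these tables can be built in polynomial time.

Given orderings, call $\ell$ *$i$-true* if $\neg\ell<\ell$ in the ordering of $U_i$. This defines three truth assignments, and a context is blocked exactly when some literal $\lambda_i$ is $i$-true. If all bad contexts are blocked, the triples of the second kind show that every $2$-true or $3$-true literal is $1$-true. The first assignment then satisfies all clauses. Conversely, given a satisfying assignment, place the false literals below the true ones in each $U_i$. This blocks all bad contexts. Lemma 11 completes part 1.

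For parts 2 and 3, take an instance of (2). The context variables are $T,X,Y$. Together with $S$, they are independent uniform bits. For $1\le i\le k$, let $U_i=1-X_i$ if $(T,S)=(0,1)$, and $U_i=X_i$ otherwise. We arrange that
$$\pi\bigl((t,x,y),s\bigr)=\begin{cases}s&\text{if }t=1,\\ 1/(2\rho)&\text{if }t=0,\ s=0,\\ p(x,y)/\rho&\text{if }t=0,\ s=1.\end{cases}$$
Any context with $t=1$ serves as $q_*$. The bad contexts are the $(0,x,y)$ with $p(x,y)<\frac12$. If $x_i^*$ is the lower value of $U_i$, then $(0,x,y)$ is unblocked exactly when $x=x^*$. By Lemma 11, a monotone interpretation exists if and only if (2) holds.

It remains to realize these distributions. For EA-MAJSAT, extend $\mathbf B_\phi$ by the roots $S,T$ and the copies. Make $U_i$ a child of $S,T,X_i$, and make $C$ a child of $S,T,V_\phi$ that copies $V_\phi$ when $(t,s)=(0,1)$. All variables are binary.

For EA-DNF, list the bits of $(x,y)$ as $z_1,\dots,z_r$ and use a path $H_0\to\dots\to H_r\to C$. The root holds a uniform triple $(s,t,j)\in\{0,1\}^2\times\{1,\dots,\rho\}$. The node $H_i$ draws and stores a fresh uniform bit $z_i$ and copies $(s,t,j)$, except that it replaces $j\ne0$ by $0$ if $z_i$ falsifies term $j$. Each evidence variable is a deterministic child of one node $H_i$ that holds the bits it needs. When $(t,s)=(0,1)$, let $C$ indicate whether the index in $H_r$ is nonzero. The initial index is independent of the evidence, so this event has conditional probability $p(x,y)/\rho$.

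In both constructions the other cases of $\pi$ depend only on $(t,s)$ and are entered directly in the table of $C$. The second network is a tree in which each variable has at most $8(\rho+1)$ values. □

## 7 Conclusion

We have determined the complexity of deciding whether the values in a probabilistic network can be ordered to make it monotone in distribution. The main result strengthens the co-$\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$-hardness of [5] to NEXP-completeness, already for succinct networks with a single arc. The explicit case, left open there, is $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$-complete. Table 3 collects the results; every entry is a completeness statement.

| Restriction | Explicit polytrees | Explicit networks | Succinct networks |
|---|---|---|---|
| none | $\Sigma_2^p$ | $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$ | NEXP |
| full evidence support | $\Sigma_2^p$ | $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$ | NEXP |
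| bounded number of classifier values | $\Sigma_2^p$ | $\mathrm{NP}^{\mathrm{NP}^{\mathrm{PP}}}$ | NEXP |
| both | co-NP | co-$\mathrm{NP}^{\mathrm{PP}}$ | co-$\mathrm{NP}^{\mathrm{PP}}$ |

*Table 3: The complexity of GLOBAL E-MONOTONICITY*

Our polytree reductions use hidden variables with polynomially many values. They leave open the complexity for polytrees in which all variables other than the classifier have a bounded number of values.
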